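# On the Typical One-Step Superlinear Convergence of Constrained Quasi-Newton Methods with Two or Three Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quasi-Newton methods for equality constrained optimization are usually seen to converge one-step superlinearly, even where the theory offers only a two-step rate or no convergence guarantee. We prove that this behavior is typical when the null space of the constraint gradients has dimension two. The result covers the Coleman-Conn method with the DFP or BFGS update, and successive quadratic programming with Powell's damped BFGS update. We assume unit steps, Lipschitz second derivatives, independent constraint gradients and second order sufficiency. The Hessian of the Lagrangian may be indefinite, and the initial matrix need not be accurate. Apart from exceptional initial matrices, there is an open set of starting points, of density one at the solution, from which the ratio of successive errors decays exactly geometrically. In dimension three we prove one-step superlinear convergence of the Coleman-Conn method from such a set, provided the initial matrix differs from the reduced Hessian by a definite matrix and is not a multiple of it. Higher dimensions are left open.

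## 1. Introduction

This paper concerns a gap between the proven and the observed behavior of quasi-Newton methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:R^n\to R$, $c:R^n\to R^t$ and $1\le t<n$. We call $m=n-t$ the number of degrees of freedom. Let $L=f+\lambda^Tc$. Let the columns of $A(x)$ be the constraint gradients, and let those of $Z(x)$ be a basis for the null space of $A(x)^T$. A subscript $k$ denotes evaluation at $x_k$. At the solution $(x_*,\lambda_*)$ we write

$$A=A(x_*),\quad Z=Z(x_*),\quad W=\nabla^2L(x_*,\lambda_*),\quad H=Z^TWZ,$$

and we put $e_k=x_k-x_*$.

The BFGS and DFP updates of a matrix $M$ with a pair $(s,y)$ are, respectively,

$$M-\frac{Mss^TM}{s^TMs}+\frac{yy^T}{s^Ty},\qquad \Big(I-\frac{ys^T}{s^Ty}\Big)M\Big(I-\frac{sy^T}{s^Ty}\Big)+\frac{yy^T}{s^Ty}.$$

Our first method is successive quadratic programming (SQP) with the update of Powell [1978].

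**Algorithm 1.** Let $d_k$ minimize $\nabla f(x_k)^Td+\frac12d^TB_kd$ subject to $A_k^Td=-c_k$, with multiplier $\lambda_{k+1}$. Set $x_{k+1}=x_k+d_k$ and

$$s_k=x_{k+1}-x_k,\qquad y_k=\nabla L(x_{k+1},\lambda_{k+1})-\nabla L(x_k,\lambda_{k+1}).$$

Let $\bar y_k=\theta y_k+(1-\theta)B_ks_k$, where $\theta$ is the largest number in $(0,1]$ for which $s_k^T\bar y_k\ge \frac15s_k^TB_ks_k$. Let $B_{k+1}$ be the BFGS update of $B_k$ with $(s_k,\bar y_k)$.

The update is called damped when $\theta<1$. The second method, due to Coleman and Conn [1984], approximates only $H$.

**Algorithm 2.** Set

$$s_k=-M_k^{-1}Z_k^T\nabla f(x_k),\qquad h_k=Z_ks_k,$$

$$v_k=-A_k(A_k^TA_k)^{-1}c(x_k+h_k),\qquad x_{k+1}=x_k+h_k+v_k.$$

Let $M_{k+1}$ be the DFP update, or throughout the BFGS update, of $M_k$ with $s_k$ and

$$y_k=Z_k^T[\nabla L(x_k+h_k,\lambda_k)-\nabla L(x_k,\lambda_k)],\qquad \lambda_k=-(A_k^TA_k)^{-1}A_k^T\nabla f(x_k).$$

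The third adds a second order correction to SQP.

**Algorithm 3.** Proceed as in Algorithm 1, but with $x_{k+1}=x_k+d_k-A_k(A_k^TA_k)^{-1}c(x_k+d_k)$.

When $W$ is positive definite, SQP with the usual secant updates is locally Q-superlinearly convergent [Han 1976; Boggs, Tolle and Wang 1982]. When only $H$ is positive definite, Powell [1978] obtained an R-superlinear rate for Algorithm 1, assuming convergence and bounds on the matrices. We know of no theorem giving local Q-superlinear convergence of Algorithm 1 in that case.

For reduced Hessian methods the established rate for $\{x_k\}$ is two-step superlinear [Coleman and Conn 1984; Nocedal and Overton 1985; Byrd and Nocedal 1991]. With the exact reduced Hessian the one-step rate can fail [Byrd 1985; Yuan 1985]. One-step results are available in three settings:

- for intermediate points such as $x_k+h_k$ [Byrd 1984; Gilbert 1989];
- for methods with different updates [Byrd, Tapia and Zhang 1992; Biegler, Nocedal and Schmid 1995; Wagner and Todd 2000];
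- for runs assumed to approach the solution tangentially to the constraints [Boggs and Tolle 1995].

Byrd [1984] ends by asking why the Coleman-Conn and SQP iterates nevertheless look one-step superlinear in experiments. We answer this for the quasi-Newton forms of the methods when $m=2$, and in part when $m=3$. The explanation is a *lower* bound on the error. The constraint violation after a step is $O(\|e_k\|^2)$, while a secant update typically cannot reduce the tangential error nearly so fast. The iterates are thus forced into a tangential approach, along which the Hessian matters only on the null space.

We say that a statement holds **for most starting points** if it holds for all $x_0$ in an open set whose share of the volume of the ball $\|x-x_*\|<\delta$ tends to one as $\delta\to0$. For $m=2$ we show that, with a nonexceptional initial matrix and for most starting points, all three algorithms satisfy

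$$\|e_{k+1}\|/\|e_k\|\asymp\rho^k\quad\text{for some }\rho\in(0,\tfrac12].$$

Here $\asymp$ means that the ratio of the two sides lies between positive constants. Section 2 treats Algorithm 2, and Section 3 treats Algorithms 1 and 3. Section 4 treats Algorithm 2 when $m=3$ and $M_0-H$ is definite.

The recurrences for a quadratic in two variables, used in Lemma 2.3, are essentially those of Powell [1986]. The function $\operatorname{tr}M-\log\det M$ in Lemma 3.2 comes from Byrd and Nocedal [1989]. The projection identity (4.1) is classical; see Dennis and Moré [1977].

## 2. The Coleman-Conn Method with Two Degrees of Freedom

The following are in force throughout the paper.

**Assumptions**

1. The pair $(x_*,\lambda_*)$ satisfies $\nabla L(x_*,\lambda_*)=0$ and $c(x_*)=0$.
2. The functions $f$ and $c$ have Lipschitz second derivatives near $x_*$.
3. The matrix $A$ has full rank, and $Z(x)$ is chosen Lipschitz continuous near $x_*$.
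4. The matrix $H$ is positive definite, as is the symmetric initial matrix $M_0$ or $B_0$.

Replacing $Z(x)$ by $Z(x)H^{-1/2}$ and $M_k$ by $H^{-1/2}M_kH^{-1/2}$ does not change the iterates. In the lemmas and proofs we therefore take $H=I$. Put

$$u_k=Z^TWe_k,\qquad p_k=M_k^{-1}u_k,\qquad \eta_k=\|e_k\|+\|c_k\|/\|e_k\|.$$

The map $e\mapsto(Z^TWe,A^Te)$ is invertible, so near $x_*$

$$\|e_k\|\asymp\|u_k\|+\|c_k\|. \tag{2.1}$$

In particular $\|u_k\|\asymp\|e_k\|$ when $\eta_k$ is small. Let $U(M,p)$ denote the update of $M$ with $s=y=p$.

The first two lemmas, valid for any $m$, compare the algorithm with an unconstrained iteration.

**Lemma 2.1.** If $M_k$ lies in a fixed compact set of positive definite matrices and $x_k$ is close enough to $x_*$, then Algorithm 2 gives

$$e_{k+1}=O(\|e_k\|),\qquad c_{k+1}=O(\|e_k\|^2), \tag{2.2}$$

$$u_{k+1}=(I-M_k^{-1})u_k+O(\eta_k\|e_k\|), \tag{2.3}$$

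and, if $\eta_k$ is small enough,

$$M_{k+1}=U(M_k,p_k)+O(\eta_k). \tag{2.4}$$

Moreover $c_{k+1}=O(\eta_k\|e_k\|^2)$. Whenever $\|u_k\|\asymp\|e_k\|$, equation (2.4) holds with error $O(\|e_k\|)$.

**Proof.** We have $Z_k^T\nabla f(x_k)=Z_k^T\nabla L(x_k,\lambda_*)=u_k+O(\|e_k\|^2)$, so $s_k=-p_k+O(\|e_k\|^2)$. Since $c(x_k+h_k)=c_k+O(\|h_k\|^2)$, we also have $v_k=O(\eta_k\|e_k\|)$. This gives (2.3). Taylor's theorem gives $c_{k+1}=O(\|e_k\|\,\|v_k\|)$, and (2.2) follows because $\eta_k$ is bounded.

Finally $\lambda_k=\lambda_*+O(\|e_k\|)$, so $y_k=s_k+O(\|e_k\|\,\|s_k\|)$. The update is homogeneous of degree zero in $(s,y)$ and smooth near $y=s\ne0$. This proves both statements about $M_{k+1}$. ■

By the **model run** from a unit vector $d$ we mean the run of the algorithm, with the same initial matrix and $e_0=d$, on the problem

$$\text{minimize }\tfrac12e^TWe\quad\text{subject to }A^Te=0.$$

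For $k\ge1$ it has $c_k=0$ and

$$u_{k+1}=(M_k-I)p_k,\qquad M_{k+1}=U(M_k,p_k). \tag{2.5}$$

We call $d$ **regular** if no step $s_k$ of its model run vanishes.

**Lemma 2.2.** For any of the three algorithms, let $d$ be regular, fix $K$, and put $\delta=\|e_0\|$. As $\delta\to0$ and $e_0/\delta\to d$, the first $K$ iterations on (1.1) are eventually well defined. The vectors $e_k/\delta$ and $c_k/\delta$ and the matrices, for $k\le K$, converge to those of the model run.

**Proof.** The algorithms are unchanged if we use the variable $(x-x_*)/\delta$, the objective $\delta^{-2}[L(x,\lambda_*)-f(x_*)]$ and the constraints $c(x)/\delta$. These functions and their gradients converge locally uniformly to those of the model problem. The denominators in a regular model run are nonzero, so each iteration depends continuously on these data. ■

To prove a statement for most starting points, it suffices to show that for almost every $d$ it holds when $\delta$ is small and $e_0/\delta$ is near $d$. Indeed, the union of these open truncated cones has density one by dominated convergence.

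Now let $m=2$. In an orthonormal basis whose first vector is $p/\|p\|$, write

$$M=\begin{bmatrix}q&\beta\\ \beta& r+\beta^2/q\end{bmatrix}. \tag{2.6}$$

Then $(M-I)p=\|p\|(q-1,\beta)^T$. The matrix $U(M,p)$ is $\operatorname{diag}(1,r)$ for BFGS and $\operatorname{diag}(1,r+\beta^2/q)$ for DFP. In particular $U(M,p)-I$ has rank at most one.

**Lemma 2.3.** Let $m=2$, let (2.5) hold for $k\ge l$, and let $M_l-I$ have rank at most one. Then $u_k\ne0$ for all $k\ge l$ if and only if $u_l$ and $M_lu_l$ are linearly independent.

In that case $u_k$ and $M_ku_k$ remain independent, and $M_k-I$ has one nonzero eigenvalue $\mu_k$. Moreover $\mu_k\to0$, $\mu_k=O(\mu_{k+1})$, and the angle between $p_k$ and $p_{k+1}$ stays bounded away from all multiples of $\pi/2$.

**Proof.** If $u_l$ is an eigenvector of $M_l$, then either $u_{l+1}=0$, or $M_{l+1}=I$ and $u_{l+2}=0$.

Otherwise let $\tau_k\in(0,\infty)$ be the tangent of the acute angle between $p_k$ and the null space of $M_k-I$. For $k>l$ this null space is spanned by $p_{k-1}$. In (2.6) we have $q=1+\mu_k\tau_k^2/(1+\tau_k^2)$ and $qr=1+\mu_k$. Hence

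$$\mu_{k+1}=\frac{\mu_k}{1+\tau_k^2}\ \ \text{(DFP)},\qquad \mu_{k+1}=\frac{\mu_k}{1+(1+\mu_k)\tau_k^2}\ \ \text{(BFGS)}.$$

The vector $u_{k+1}$ spans the range of $M_k-I$, so the tangent of its angle with $p_k$ is $1/\tau_k$. Multiplying it by $M_{k+1}^{-1}$ gives

$$\tau_{k+1}=\frac1{(1+\mu_{k+1})\tau_k}.$$

Thus independence persists, and $\mu_k$ moves monotonically toward zero without changing sign. Since $\tau_{k+2}/\tau_k=(1+\mu_{k+1})/(1+\mu_{k+2})$,

$$\sum_k|\log\tau_{k+2}-\log\tau_k|\le|\log(1+\mu_l)|.$$

So $\tau_k$ is bounded away from $0$ and $\infty$, and the remaining claims follow. ■

We next show that this pattern reproduces itself on the nonlinear problem. Let $w_k$ be a unit vector orthogonal to $u_k$, and define

$$\varepsilon_k=w_{k-1}^T(M_k-I)w_{k-1},\qquad R_k=M_k-I-\varepsilon_kw_{k-1}w_{k-1}^T,\qquad z_k=\frac{(w_{k-1}^Tu_k)^2}{\|u_k\|^2}.$$

**Lemma 2.4.** Let $m=2$ and $0<\kappa\le z_k\le1-\kappa$. Suppose that (2.1)-(2.4) hold and that

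$$\|R_k\|\le|\varepsilon_k|^{3/2},\qquad \eta_k\le\varepsilon_k^2,\qquad 0<\|e_k\|\le\varepsilon_k^4. \tag{2.7}$$

If $|\varepsilon_k|$ is small enough, then (2.7) holds at $k+1$, and

$$\frac{\varepsilon_{k+1}}{\varepsilon_k}=1-z_k+O(|\varepsilon_k|^{1/2}),\qquad z_{k+1}=1-z_k+O(|\varepsilon_k|^{1/2}),\qquad \frac{\|e_{k+1}\|}{\|e_k\|}\asymp|\varepsilon_k|. \tag{2.8}$$

The threshold and the constants depend only on $\kappa$ and the constants in (2.1)-(2.4).

**Proof.** Put $E=M_k-I$, so that $\|E\|\le2|\varepsilon_k|$. Then $I-M_k^{-1}=E+O(\varepsilon_k^2)$, and the angle between $p_k$ and $u_k$ is $O(|\varepsilon_k|)$. By (2.6), either update satisfies

$$U(M_k,p_k)=I+(w_k^TEw_k)w_kw_k^T+O(\varepsilon_k^2).$$

Since $(w_k^Tw_{k-1})^2=1-z_k$, equations (2.3), (2.4) and (2.7) give

$$u_{k+1}=\varepsilon_k\|u_k\|\big(\pm z_k^{1/2}w_{k-1}+O(|\varepsilon_k|^{1/2})\big),$$

$$M_{k+1}-I=\varepsilon_k\big(1-z_k+O(|\varepsilon_k|^{1/2})\big)w_kw_k^T+O(\varepsilon_k^2).$$

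These yield the first two relations of (2.8), and $R_{k+1}=O(\varepsilon_k^2)$. By (2.2), $c_{k+1}=O(\varepsilon_k^4\|e_k\|)$, so (2.1) yields the third. It follows that $\|e_{k+1}\|=O(|\varepsilon_k|^5)$ and $\eta_{k+1}=O(|\varepsilon_k|^3)$. As $|\varepsilon_{k+1}|\asymp|\varepsilon_k|$, all three inequalities (2.7) hold at $k+1$. ■

**Theorem 2.5.** Let $m=2$, and let Algorithm 2 be used with an $M_0$ that is not a multiple of $H$. For most starting points the algorithm is well defined and converges to $x_*$, and there is a $\rho\in(0,\frac12]$ such that

$$\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\asymp\|M_k-H\|\asymp\rho^k\qquad(k\to\infty). \tag{2.9}$$

The number $\rho$ and the constants depend on the starting point.

**Proof.** We first show that almost every $d$ is regular. In the model run $M_1=U(M_0,p_0)$ and

$$u_1=(M_0-I)p_0-Z^TWA(A^TA)^{-1}A^Td.$$

Let $J$ be rotation through a right angle. By Lemma 2.3, $d$ is regular if $p_0^Tu_1\ne0$, $(Jp_0)^Tu_1\ne0$ and $M_1\ne I$. The last condition reads $(Jp_0)^T(M_0-I)Jp_0\ne0$ for DFP, and $p_0^TM_0p_0\ne\|p_0\|^2\det M_0$ for BFGS. Each condition excludes the zeros of a homogeneous polynomial in $d$. Because $M_0$ is not a multiple of $I$, none of these polynomials vanishes identically, even on the subspace $A^Td=0$.

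Now fix a regular $d$. By Lemma 2.3, its model run has $0\ne\varepsilon_k\to0$ and $R_k=O(\varepsilon_k^2)$. It also has $3\kappa<z_k<1-3\kappa$ for some $\kappa>0$ and all large $k$. Given $\bar\varepsilon>0$, choose $K$ large. By Lemma 2.2, if $\delta$ is small and $e_0/\delta$ is near $d$, the run on (1.1) satisfies (2.7) at $K$, with $|\varepsilon_K|\le\bar\varepsilon$ and $2\kappa\le z_K\le1-2\kappa$.

Take $\bar\varepsilon$ small. As long as $z_k\in[\kappa,1-\kappa]$, Lemmas 2.1 and 2.4 apply and give $|\varepsilon_{k+1}|\le(1-\kappa/2)|\varepsilon_k|$. By (2.8), the total change in $\min(z_k,1-z_k)$ is then $O(\bar\varepsilon^{1/2})$, which is less than $\kappa$. By induction, (2.7) and (2.8) hold for all $k\ge K$.

Consequently $z_{2j}\to z$ and $z_{2j+1}\to1-z$ geometrically, for some $z\in(0,1)$. Hence $\varepsilon_{k+2}/\varepsilon_k\to z(1-z)$ geometrically, and $|\varepsilon_k|\asymp\rho^k$ with $\rho=\sqrt{z(1-z)}$. Now (2.9) follows from (2.7) and (2.8). ■

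By (2.9), $\log\|e_k\|=\frac12k^2\log\rho+O(k)$, so the R-order is exactly one. With the exact reduced Hessian the R-order is at least $(1+\sqrt5)/2$ [Byrd 1984]. The quasi-Newton method owes its regular one-step behavior to being slower.

## 3. Successive Quadratic Programming with Powell's Update

For Algorithms 1 and 3 there are two further difficulties. The whole matrix $B_k$ must be kept bounded, and the damping must be accounted for.

Define $Y$ by $Z^TWY=0$ and $A^TY=I$, and put

$$M_k=Z^TB_kZ,\qquad D_k=Y^TB_kY.$$

Since $B_k$ is positive definite, $\|B_k\|=O(\|M_k\|+\|D_k\|)$. In this section $U(M,p)$ denotes Powell's update of $M$ with $s=y=p$. It coincides with the BFGS update unless $p^TMp>5\|p\|^2$.

**Lemma 3.1.** Let $M_k$ lie in a fixed compact set of positive definite matrices, let $\|D_k\|\le b$ for a fixed $b$, and let $x_k$ be close enough to $x_*$. Then Algorithms 1 and 3 satisfy (2.2) and (2.3). If $\eta_k$ is small enough, they also satisfy (2.4) and

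$$\|D_{k+1}\|\le\|D_k\|+O(\eta_k),\qquad \frac{s_k^Ty_k}{s_k^TB_ks_k}=\frac{\|p_k\|^2}{p_k^TM_kp_k}+O(\eta_k). \tag{3.1}$$

In a model run, (2.5) holds and $\|D_k\|$ is nonincreasing for $k\ge1$.

**Proof.** The step satisfies

$$B_kd_k+A_k(\lambda_{k+1}-\lambda_*)=-We_k+O(\|e_k\|^2),\qquad A_k^Td_k=-c_k.$$

The matrix of this system has a uniformly bounded inverse, so $d_k$ and $\lambda_{k+1}-\lambda_*$ are $O(\|e_k\|)$. Then $c(x_k+d_k)$ and the correction in Algorithm 3 are $O(\|e_k\|^2)$, which gives (2.2).

By the second equation, $d_k$ is within $O(\eta_k\|e_k\|)$ of the range of $Z$. Multiplying the first by $Z^T$, we obtain

$$s_k=-Zp_k+O(\eta_k\|e_k\|),\qquad y_k=-WZp_k+O(\eta_k\|e_k\|).$$

This proves (2.3) and the second part of (3.1).

Powell's update is homogeneous of degree zero in $(s,y)$ and locally Lipschitz where $s^TBs>0$. Thus $B_{k+1}=B_++O(\eta_k)$, where $B_+$ is the update with $s=Zp_k$ and $y=Ws$. Since $Z^Ty=p_k$, we have $Z^TB_+Z=U(M_k,p_k)$. Since $Y^Ty=0$,

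$$Y^TB_+Y=D_k-\Big(\frac1{s^TB_ks}-\frac{(1-\theta)^2}{s^T\bar y}\Big)Y^TB_kss^TB_kY.$$

The coefficient in parentheses is nonnegative, because $s^Ty>0$ implies $s^T\bar y\ge(1-\theta)s^TB_ks$. This proves (2.4) and the first part of (3.1). In a model run the error terms vanish for $k\ge1$. ■

Let $m=2$. Call a pair $(M,u)$ **good** if $u$ and $Mu$ are linearly independent and $M-I$ is either positive definite or of rank one.

**Lemma 3.2.** In the iteration (2.5) only finitely many updates are damped, and a good pair is followed by a good pair. If $(M,u)$ is good and $M-I$ is positive definite, then the undamped formula also yields a good pair, whatever the outcome of the damping test.

**Proof.** Use the coordinates (2.6). Damping occurs when $q>5$. It replaces $q$ by $q/5$ and leaves $r$ and $\beta/(q-1)$ unchanged. In particular it does not increase $\beta^2/q$. The positive function

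$$\operatorname{tr}M-\log\det M=(q-\log q)+(r-\log r)+\beta^2/q$$

therefore falls by at least $4-\log5$ at a damped update. It does not increase at an undamped one. This proves the first claim.

At a good pair $\beta\ne0$. An undamped step from a good pair of rank one is covered by Lemma 2.3. In all other cases $M-I$ is positive semidefinite, $q>1$, and

$$0\le\frac{\det(M-I)}{q-1}=r-1-\Big(\frac\beta{q-1}\Big)^2\Big(1-\frac1q\Big). \tag{3.2}$$

Hence $r>1$. The new vector $u_+$ is parallel to $(q-1,\beta)^T$, so it forms a good pair with the undamped update $\operatorname{diag}(1,r)$.

A damped update $M_+$ keeps $q>1$ and strictly increases the right side of (3.2), so $M_+-I$ is positive definite. Also $u_+$ is parallel to $(M_+-I)p$, and $p$ is not an eigenvector of $M_+$. Therefore $u_+$ is not an eigenvector either. ■

**Lemma 3.3.** Let $m=2$, let $B$ be positive definite, and suppose $Z^TBZ$ is not a multiple of $H$. For all $\sigma>0$ outside a countable set, almost every direction is regular for $B_0=\sigma B$.

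**Proof.** In the model problem $A^Te_0=-A^Ts_0$ and $u_0=-Z^TB_0s_0$. So $s_0$ is an invertible linear function of $e_0$, and we use it as the parameter. Note that $u_1=Z^T(W-B_0)s_0$.

A damped step of (2.5) cannot produce $u_+=0$. Hence, unless $u_1=0$, the run begins with one of countably many patterns: a first update, damped or not, then $j\ge0$ damped updates, then an undamped one.

Fix a pattern and apply its formulas regardless of the damping test. They are rational in $(\sigma,s_0)$, and they produce a pair $(M,u)$ with $M-I$ of rank at most one. This pair is good exactly when $\det[u,Mu]\ne0$. We exhibit one $(\sigma,s_0)$ at which all the formulas are defined and this determinant is nonzero.

Choose $s_0$ so that $A^Ts_0\ne0$ and $s_0^TWs_0\ne0$, and so that $g=Z^TBs_0$ and $Z^TBZg$ are independent. As $\sigma\to\infty$,

$$\frac{u_1}\sigma\to-g,\qquad \frac{M_1}\sigma\to Z^TBZ-\zeta\frac{gg^T}{s_0^TBs_0},$$

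where $\zeta=1$ for the undamped formula and $\zeta=\frac45$ for the damped one. The limit matrix is positive definite because $s_0$ is not in the range of $Z$, and $g$ is not one of its eigenvectors. So for large $\sigma$ the pair $(M_1,u_1)$ is good, and the least eigenvalue of $M_1$ exceeds $10^{j+1}$.

A damped update divides the determinant by five and does not increase the trace. It therefore divides the least eigenvalue by at most ten. Thus the next $j$ updates are true damped updates, after which $M-I$ is still positive definite. By Lemma 3.2 the final pair is good.

It follows that the pattern is defined and yields a good pair outside the zeros of a nonzero polynomial in $(\sigma,s_0)$. These zeros include the points with $u_1=0$. For all but finitely many $\sigma$, the polynomial is not identically zero in $s_0$. Take the union over all patterns and apply Lemma 3.2. Since the model run is homogeneous in $e_0$, the result follows. ■

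**Theorem 3.4.** Let $m=2$, let $B$ be positive definite, and suppose $Z^TBZ$ is not a multiple of $H$. Let Algorithm 1 or 3 be used with $B_0=\sigma B$, where $\sigma>0$ lies outside the countable set of Lemma 3.3. Then for most starting points:

- the algorithm is well defined and converges to $x_*$;
- the matrices $B_k$ are bounded, and only finitely many updates are damped;
- (2.9) holds with $M_k=Z^TB_kZ$ and some $\rho\in(0,\frac12]$.

In particular the convergence is one-step Q-superlinear.

**Proof.** Fix a regular direction. By Lemma 3.2 its model run is eventually undamped, so Lemma 2.3 describes it. Let $b$ exceed the model value of $\|D_1\|$ by two. By Lemma 3.1, the model run has $\|D_k\|\le b-2$ for all $k\ge1$.

Choose $K$ as in the proof of Theorem 2.5. By Lemma 2.2 we may also require $\|D_K\|\le b-1$ for the run on (1.1). Carry out the same induction, with Lemma 3.1 in place of Lemma 2.1 and with the added hypothesis $\|D_k\|\le b$. Since $M_k$ is near $I$, $U$ is the BFGS update and Lemma 2.4 applies. The added hypothesis persists, because (3.1) and (2.7) bound the total increase of $\|D_k\|$ by $O(\sum\varepsilon_k^2)=O(\bar\varepsilon^2)$.

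This proves (2.9) and the bound on $B_k$. By (3.1), $s_k^Ty_k/s_k^TB_ks_k\to1$, so the damping stops. Almost every direction is regular by Lemma 3.3. ■

The theorem also applies to Algorithm 1 with inequality constraints, if strict complementarity holds and the active constraints satisfy our assumptions with $m=2$. Along the runs just constructed, $d_k$ and $\lambda_{k+1}-\lambda_*$ are uniformly small. They therefore satisfy the optimality conditions of the inequality constrained subproblem, whose solution is unique.

## 4. The Coleman-Conn Method with Three Degrees of Freedom

For $m=3$ we have no analog of Lemma 2.3 that keeps the angles between steps away from degenerate values. We show instead that they degenerate too slowly for the nonlinear terms to matter.

Let $\varsigma(M_0-I)$ be positive definite, where $\varsigma=\pm1$. Put $F(M)=\varsigma(M-I)$ for DFP and $F(M)=\varsigma(I-M^{-1})$ for BFGS. If $P$ is the orthogonal projection onto $p^\perp$, then

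$$F(U(M,p))=PF(M)P. \tag{4.1}$$

Fix $b>\|F(M_0)\|$ so close to $\|F(M_0)\|$ that the positive definite matrices $N$ with $0\preceq F(N)\preceq bI$ form a compact set.

For a run of Algorithm 2 put $N_{k+1}=U(M_k,p_k)$ and $F_k=F(N_k)$, so that $F_kp_{k-1}=0$. With $\hat p_k=p_k/\|p_k\|$, let

$$a_k=(\hat p_k^T\hat p_{k+1})^2,\qquad \omega_k=\|p_{k+1}\|/\|p_k\|.$$

Call an index $k\ge1$ **admissible** if $F_k$ is positive semidefinite of rank two, $0<a_{k-1}<1$, and

$$\|M_k-N_k\|+\eta_k\le\Gamma\|e_{k-1}\|. \tag{4.2}$$

Here $\Gamma$ is a fixed constant, large compared with those of Lemma 2.1.

For such an index let $T_k$ and $\Delta_k$ be the sum and the product of the nonzero eigenvalues of $F_k$. With $F_k^+$ the pseudoinverse, put

$$S_k=\operatorname{tr}F_k^+,\qquad \varphi_k=\hat p_k^TF_k\hat p_k,\qquad \gamma_k=\frac{\|F_k\hat p_k\|^2}{\varphi_k},\qquad \chi_k=\frac{\hat p_k^TF_k^+\hat p_k}{a_{k-1}}.$$

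Then

$$(1-a_{k-1})/S_k\le\varphi_k\le\gamma_k\le T_k=S_k\Delta_k. \tag{4.3}$$

The relative size of the nonlinear terms is measured by

$$\xi_k=\|e_{k-1}\|\,(1/\varphi_k+S_k+\chi_k).$$

**Lemma 4.1.** If $k$ is admissible, $\|F_k\|\le b$, and $\xi_k$ is small enough, then $k+1$ is admissible and:

(i) $T_{k+1}=T_k-\varphi_k+O(\xi_k)$ and $\|F_{k+1}\|\le\|F_k\|+O(\xi_k)$;

(ii) $\Delta_{k+1}=(1+O(\xi_k))a_{k-1}\Delta_k$ and $S_{k+1}=(1+O(\xi_k))(S_k+\chi_k)$;

(iii) $\omega_k^2\asymp\gamma_k\varphi_k$ and $a_k\asymp\varphi_k/\gamma_k$;

(iv) $\chi_{k+1}\le(1+O(\gamma_k+\xi_k))/\varphi_k$;

(v) $a_{k-1}\le(1+O(\gamma_{k+1}+\xi_k))(1-a_k)$;

(vi) $\gamma_k=O(\varphi_k+\varphi_{k+1})$.

**Proof.** We drop the subscript $k$ and put $\nu=\|e_{k-1}\|$. Note that $\nu\le\xi\varphi=O(\xi)$. By (4.1), (4.2) and Lemma 2.1,

$$F_{k+1}=P(F+O(\nu))P,\qquad \frac{\varsigma p_{k+1}}{\|p\|}=N_{k+1}^{-1}g+O(\nu),\qquad g=\varsigma(N-I)\hat p. \tag{4.4}$$

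Write $F=GG^T$, where $G$ has two columns. The matrix $PFP$ has the same nonzero eigenvalues as $G^TG-(G^T\hat p)(G^T\hat p)^T$, and $\hat p^TG(G^TG)^{-1}G^T\hat p=1-a_{k-1}$. By the rank one modification formulas, these eigenvalues have sum $T-\varphi$ and product $a_{k-1}\Delta$, and their reciprocals have sum $S+\chi$. Hence $F_{k+1}$ lies between $(1-O(\xi))PFP$ and $(1+O(\xi))PFP$. This proves (i) and (ii).

The vector $g$ equals $F\hat p$ for DFP and $NF\hat p$ for BFGS. The matrices $N$ and $F$ commute, and each eigenvalue of $N-I$ is bounded in magnitude by a constant times the corresponding eigenvalue of $F$. So $\|g\|^2\asymp\gamma\varphi$. Each of $g^T\hat p$ and $g^TF^+g$ is comparable with $\varphi$ and equals $(1+O(\gamma))\varphi$. Since $g$ is in the range of $G$ and $PG$ has full column rank,

$$(Pg)^T(PFP)^+Pg=g^TF^+g. \tag{4.5}$$

In particular $\varphi/(S+\chi)=O(\|Pg\|^2)$, so $\nu=O(\xi\|Pg\|)$.

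Write $\varsigma p_{k+1}/\|p\|=\alpha\hat p+h$ with $h\perp\hat p$. Since $N_{k+1}\hat p=\hat p$, equation (4.4) gives

$$\alpha=(1+O(\xi))g^T\hat p,\qquad h':=N_{k+1}h=Pg+O(\nu).$$

Thus $\alpha$ and $h$ are nonzero, so $0<a_k<1$, and (iii) holds.

In the norm defined by $F_{k+1}^+$, the error term in $h'$ has size $O(\nu S_{k+1}^{1/2})=O(\xi\varphi^{1/2})$. Using the eigenvalue comparison for $N_{k+1}$ and then (4.5),

$$h^TF_{k+1}^+h=h'^TF_{k+1}^+h'+O(\|h'\|^2)\le(1+O(\gamma+\xi))\varphi.$$

Division by $\alpha^2$ gives (iv).

Next, $\|h'\|=(1+O(\xi))\|Pg\|$, and

$$\|h'\|^2=\|h\|^2+O(h^TF_{k+1}h)\le(1+O(\gamma_{k+1}))\|h\|^2.$$

The last step uses $h^TF_{k+1}h/\|h\|^2\le\|F_{k+1}h\|^2/h^TF_{k+1}h=\gamma_{k+1}$. So the squared tangent of the angle between $g$ and $\hat p$ is at most $1+O(\gamma_{k+1}+\xi)$ times that between $p_{k+1}$ and $\hat p$. The same then holds for the squared sines. Since $g\perp p_{k-1}$, the first squared sine is at least $a_{k-1}$. This proves (v).

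If $a_k\ge\frac12$, then (vi) follows from (iii). Otherwise the Cauchy-Schwarz inequality, (iii) and (iv) give

$$\tfrac14\le(1-a_k)^2\le\varphi_{k+1}a_k\chi_{k+1}=O(\varphi_{k+1}/\gamma).$$

It remains to check (4.2) at $k+1$. By Lemma 2.1, $\|M_{k+1}-N_{k+1}\|+\|e_{k+1}\|=O(\|e_k\|)$ with a constant independent of $\Gamma$. Also $c_{k+1}=O(\nu\|e_k\|^2)$, while (iii) gives $\varphi\|e_k\|=O(\|e_{k+1}\|)$. Thus $\|c_{k+1}\|/\|e_{k+1}\|=O(\xi\|e_k\|)$, and (4.2) follows. ■

**Theorem 4.2.** Let $m=3$. Suppose that $M_0-H$ is positive or negative definite and that $M_0$ is not a multiple of $H$. Then for most starting points Algorithm 2 is well defined and

$$\sum_k\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}<\infty.$$

In particular $x_k\to x_*$ one-step Q-superlinearly.

**Proof.** For almost every $d$, the model run has $p_0\ne0$, and $u_1$ is neither parallel nor orthogonal to $p_0$. As in Theorem 2.5, these conditions exclude the zeros of nonzero polynomials. They imply $0<a_0<1$, and $F_1$ is positive semidefinite of rank two by (4.1).

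Fix such a $d$. Let $\delta=\|e_0\|$ be small and $e_0/\delta$ near $d$. By Lemma 2.1 and the continuity of the first step, the index 1 is admissible for a suitable $\Gamma$. The quantities $a_0,\varphi_1,S_1,\Delta_1$ are comparable with one, and $\xi_1=O(\delta)$. Constants below, including $C$, may depend on $d$ but not on $k$ or $\delta$.

We prove by induction that every $j\ge1$ is admissible, with $\|F_j\|\le b$ and $\xi_j\le\delta^{1/2}2^{-j}$. Suppose this holds for $j\le k$. By Lemma 4.1, $k+1$ is admissible and $\|F_{k+1}\|\le\|F(M_0)\|+O(\delta^{1/2})\le b$. By (i), the sum of the $\varphi_j$ is bounded. By (vi), so is the sum of the $\gamma_j$ for $j\le k+1$. Since $\omega_j=O(\gamma_j)$, the arithmetic-geometric mean inequality gives

$$\sum_{j=1}^k\omega_j\le C,\qquad \|e_k\|\le\delta C^kk^{-k}. \tag{4.6}$$

Let $\Pi_j=a_0a_1\cdots a_{j-2}$, with $\Pi_j=1$ for $j\le1$. The main step is to bound

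$$V_j=S_j\Pi_{j-2}.$$

By (4.3) and (v), for $2\le j\le k+1$,

$$1/\varphi_j\le(1+O(\gamma_j+\xi_{j-1}))\,S_j/a_{j-2}. \tag{4.7}$$

Together with (ii) and (iv), this gives

$$S_{j+1}\le(1+t_j)\big(S_j+S_{j-1}/a_{j-3}\big),\qquad 3\le j\le k,$$

where $t_j\ge0$ and $\sum t_j\le C$. For $j\ge4$ we multiply by $\Pi_{j-1}$ and obtain

$$V_{j+1}\le(1+t_j)\,(a_{j-3}V_j+a_{j-4}V_{j-1}).$$

By (v), $a_{j-3}+a_{j-4}\le1+O(\gamma_{j-2}+\xi_{j-3})$. Thus $\max(V_j,V_{j+1})$ increases only by factors whose product is bounded. The first four $V_j$ are bounded by (ii), (iv) and (4.7). Hence $V_j\le C$ for $j\le k+1$.

By (ii), $\Delta_j\asymp\Pi_j$. Now (4.3) and (4.7) give, for $1\le j\le k+1$,

$$S_j\le C/\Pi_{j-2},\qquad 1/\varphi_j\le C/\Pi_j,\qquad \gamma_j\le C\,\Pi_j/\Pi_{j-2}. \tag{4.8}$$

With (iv), it follows that

$$\xi_{k+1}\le C\|e_k\|/\Pi_{k+1}. \tag{4.9}$$

By (iii), $\omega_j\asymp\gamma_ja_j^{1/2}$. Multiplying over $1\le j<k$ and using (4.8),

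$$\|e_k\|\le\delta C^k\,\Pi_{k-1}\Pi_{k-2}\,\Pi_{k+1}^{1/2}.$$

Also (iii) and (4.8) give $a_j\ge\Pi_{j-2}/C$. Since $\Pi_j$ is nonincreasing,

$$C\,\Pi_{k+1}\ge\Pi_{k-1}\Pi_{k-2}^2\ge(\Pi_{k-1}\Pi_{k-2})^{3/2}.$$

Therefore $\|e_k\|\le\delta C^k\Pi_{k+1}^{7/6}$. Combining this with (4.6) and (4.9),

$$\xi_{k+1}\le C\|e_k\|^{1/7}\big(\|e_k\|/\Pi_{k+1}^{7/6}\big)^{6/7}\le\delta C^kk^{-k/7}.$$

For small $\delta$ this is at most $\delta^{1/2}2^{-k-1}$, uniformly in $k$, and the induction is complete. Finally $\|e_k\|\asymp\|p_k\|$ by (2.1) and (4.2), so the theorem follows from (4.6). ■

These results do not settle Byrd's question in full. The last proof rests on the identity $T_k=S_k\Delta_k$, which is special to matrices of rank two. We have no corresponding theorem for $m\ge4$. For $m=3$ we have none for SQP or for a general initial matrix. We have shown that the exceptional starting points have density zero, but not that they have measure zero, and we have not considered line searches.
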